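# The Cost of Irregular Contexts in Convolutional Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

How much harder is Gaussian process (GP) prediction from scattered observations than from a complete grid? For convolutional conditional neural processes (ConvCNPs), Young (2026) left this cost of irregularity open. We determine its effect on the receptive field for scalar stationary kernels in every dimension. Arbitrary patterns of missing data need at least the receptive field that the complete grid needs at its least favourable noise level. Five times that receptive field suffices, at an accuracy worse by a power of the condition number. When errors decay exponentially, the two rates differ by at most a factor of two, and two is optimal. Off the grid we obtain the same factor for a class of kernels that includes all Matérn kernels, uniformly in context size and noise. For U-Nets, irregularity costs only a polynomial in network size. The comparison fails for processes with two outputs, where the cost can grow like the square root of the condition number.

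## 1 Introduction

A conditional neural process maps a context of observations to predictions at target locations (Garnelo et al., 2018). A ConvCNP does this with a convolutional network, which suits stationary priors (Gordon et al., 2020). If the context is a complete grid, the GP posterior mean is itself a convolution. Young (2026) used this fact to relate the depth and filter support of a ConvCNP to trigonometric approximation of the inverse spectral density.

ConvCNPs are mostly used on contexts that are not complete grids. The posterior mean is then no longer a convolution, and the Fourier transform does not diagonalize it. Young observes that the difficulty seems to depend on the geometry of the context in ways that the condition number $\kappa$ does not capture, and leaves its characterization open.

This paper addresses that question: *how much does a ConvCNP have to pay to handle every context?*

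We show that the worst context behaves, within a universal constant, like the complete grid with extra observation noise. This gives a depth–support tradeoff for irregular contexts, with upper and lower bounds, for every continuous spectral density (Theorem 1 and Corollary 2). The lower bound allows arbitrary nonlinearities and any number of channels. For exponential rates the optimal constant is two (Theorem 4 and Proposition 5). Theorem 8 treats contexts in $\mathbb R^d$. Theorem 11 turns a small linear U-Net for the complete grid into a polynomially larger nonlinear U-Net for all contexts.

Three facts drive the receptive-field results. Deleting context points at random, with a suitable law, is on average the same as adding noise. Locality at every noise level forces the analytic continuation of the spectral density to avoid the negative real axis, so its real part is positive on a strip of half the width. Finally, positivity passes to every principal submatrix, however irregular.

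## 2 Related Work

The closest work is Young (2026), whose depth–support analysis concerns complete periodic grids. Ashman et al. (2024) obtain spatial generalization guarantees under a finite receptive field assumption, and Mohseni et al. (2026) measure the effective receptive fields of trained neural processes. Our results quantify the receptive field that the true GP predictor requires.

General decay bounds for matrix inverses apply to all principal submatrices, but their rates deteriorate polynomially in $\kappa$. For bandwidth $n$, Demko et al. (1984) give a decay length of order $n\sqrt\kappa$; see also Jaffard (1990). Our rates are within a factor of two of the truth for each individual kernel.

In spatial statistics, locality of prediction is called screening (Stein, 2011). Schäfer, Sullivan and Owhadi (2021) and Schäfer, Katzfuss and Owhadi (2021) prove exponential screening at the scale of the point spacing. They treat Green's functions of integer-order elliptic operators, with constants that depend on the homogeneity of the design. Angleitner et al. (2021) prove hierarchical low-rank approximability for related kernels on non-uniform points. We measure locality in absolute distance and place no condition on the design.

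Several of our tools are known. The determinantal averaging identity is due to Mutný et al. (2020); see also Fanuel et al. (2021). Conjugation by exponential weights goes back to Combes and Thomas (1973) and Agmon (1982). The positivity condition is analogous to the circle criterion for time-varying feedback (Zames, 1966). To our knowledge, the two-sided comparison obtained by joining these tools is new.

The U-Net construction uses a scale decomposition in the spirit of Brydges et al. (2004) and the sparse approximate inverses of Grote and Huckle (1997). Its fine-to-coarse elimination is familiar from multiscale smoothers and direct solvers (Chou et al., 1994; Cohen et al., 2022; Martinsson and O'Neil, 2025). We decompose the *logarithm* of the spectral density, which keeps every intermediate inverse local.

## 3 Preliminaries

We write $|x|$ for the maximum norm and $\|\cdot\|$ for $\ell^2$ and operator norms. The symbol of convolution by $g$ is $\sum_x g(x)e^{-i\omega\cdot x}$, and $\check a$ denotes the coefficients of a symbol $a$. Constants $C,c>0$ depend only on the dimension $d$ unless stated otherwise.

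**Gaussian process.** Consider a centred stationary real GP on $\mathbb Z^d$ with kernel $k$ and continuous spectral density $f$. Normalize the noise variance to one, and put
$$a=1+f,\qquad \kappa=\max a .$$
Let $K$ and $A=I+K$ be the convolutions with symbols $f$ and $a$.

A context is a finite set $X\subset\mathbb Z^d$ with values $y\in\mathbb R^X$. Let $G_X$ be the inverse of the principal submatrix $A_X$, extended by zero. The posterior mean at all sites is $M_Xy$, where $M_X=KG_X$. We have $\|G_X\|\le1$ and $\|M_X\|\le\kappa$. These definitions also make sense for infinite $X$. Since $A$ is coercive, $G_{X\cap\Lambda}\to G_X$ strongly as boxes $\Lambda$ increase to $\mathbb Z^d$.

**Local predictors.** A predictor of *radius* $R$ is a measurable translation-equivariant map $F(X,y)\in\mathbb R^{\mathbb Z^d}$ whose value at $x$ depends only on context points within distance $R$ of $x$. A stride-one ConvCNP with $L$ layers of odd support $p$, counting the set convolution, has radius $L\lfloor p/2\rfloor$. The *error* of $F$ is the least $\varepsilon$ such that
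$$\|F(X,y)-M_Xy\|\le\varepsilon\|y\|\quad\text{for all contexts.}$$
Let $E_{\rm irr}(R)$ be the infimum of the errors of predictors of radius $R$.

**Complete grids.** If every site is observed with noise variance $t$, the posterior mean is the Wiener filter with symbol $w_t=f/(f+t)$. Let $\mathcal T_R$ be the real even trigonometric polynomials of degree at most $R$ in each variable. Define
$$E_{\rm reg}(R)=\sup_{t\ge1}\ \min_{u\in\mathcal T_R}\|w_t-u\|_\infty .$$
This is the error of the best linear filter of radius $R$, at the least favourable noise level $t\geq 1$.

**Log loss.** Let $v_X$ be the predictive variance of a fresh noisy observation at the origin, given observations on $X$. On data drawn from the GP, the smallest worst-case excess log loss attainable with radius $R$ is
$$\Delta(R)=\sup_X\tfrac12\log\frac{v_Z}{v_X},\qquad Z=\{x\in X:|x|\le R\}.$$

## 4 Irregular Contexts on a Grid

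**Theorem 1 (Cost of Irregularity).** *For every continuous spectral density and every integer $R\ge1$,*
$$E_{\rm reg}(R)\le E_{\rm irr}(R),\qquad E_{\rm irr}(5R)\le C\kappa^3E_{\rm reg}(R).$$

*Proof sketch.* Averaging $M_X$ over determinantal random subsets produces every Wiener filter, which gives the first inequality. For the second, polynomial approximants of the Wiener filters certify that an approximant of $1/a$ stays away from the negative axis on a complex strip. Its real part is then positive on a narrower strip, and this localizes the inverses of all principal submatrices. The full proof is in Appendix B.

The theorem assumes no smoothness or decay rate, and $\kappa$ affects only the accuracy. Following Young (2026), let $\mathcal N_\varepsilon(w)$ be the least degree of a trigonometric polynomial uniformly within $\varepsilon$ of $w$. Put $\mathcal N^*_\varepsilon=\sup_{t\ge1}\mathcal N_\varepsilon(w_t)$.

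**Corollary 2 (Depth–Support Tradeoff).** *A stride-one ConvCNP with error at most $\varepsilon$ must satisfy*
$$L\lfloor p/2\rfloor\ge\mathcal N^*_\varepsilon .$$
*Conversely, let $R=\max\{1,\mathcal N^*_{\varepsilon/(C\kappa^3)}\}$. Whenever $L\lfloor p/2\rfloor\ge5R$, error $\varepsilon$ is attained with $2(10R+1)^d$ channels and a continuous pointwise decoder.*

## 5 The Factor of Two

Define the exponential rates
$$\gamma_{\rm reg}=\liminf_{R\to\infty}\frac{-\log E_{\rm reg}(R)}R,\quad \gamma_{\rm irr}=\liminf_{R\to\infty}\frac{-\log E_{\rm irr}(R)}R,\quad \gamma_{\rm loss}=\liminf_{R\to\infty}\frac{-\log \Delta(R)}{2R}.$$

**Definition 3 (Sector Width).** Let
$$\mathcal S_\eta=\{\omega+i\tau e_l:\ \omega\in\mathbb R^d,\ |\tau|\le\eta,\ 1\le l\le d\}.$$
A symbol $a$ *extends to* $\mathcal S_\eta$ if $\sum_x|\check a(x)|e^{\eta|x|}<\infty$. For $0<\phi\le\pi$, let $\eta_\phi(a)$ be the supremum of those $\eta$ for which $a$ extends to $\mathcal S_\eta$ and maps it into $\{z\ne0:|\arg z|<\phi\}$. It is zero if there is no such $\eta$.

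**Theorem 4 (Rates).** *For every continuous spectral density, $\gamma_{\rm reg}=\eta_\pi(a)$ and*
$$\tfrac12\gamma_{\rm reg}\ \le\ \eta_{\pi/2}(a)\ \le\ \gamma_{\rm irr}\ \le\ \gamma_{\rm loss}\ \le\ \gamma_{\rm reg}.$$

The worst case over all contexts can therefore be read, within a factor of two, from the phase of one analytic function.

Irregularity can be free. For $f=1+\cos\omega$, the real part of $a$ first vanishes at a zero of $a$, so $\eta_{\pi/2}=\eta_\pi$. The other extreme also occurs, even if the comparison class contains regular grids of every spacing.

**Proposition 5 (Two Is Optimal).** *There are kernels on $\mathbb Z$, indexed by $\beta\to\infty$, with*
$$\gamma_{\rm reg}=\frac{\pi+o(1)}\beta,\qquad \gamma_{\rm irr}=\frac{\pi/2+o(1)}\beta .$$
*On every grid $n\mathbb Z$ and at every noise level $t\ge1$, their prediction weights decay at rate at least $(\pi-o(1))/\beta$.*

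**Example 6 (Squared Exponential Kernel).** Let $\lambda(\omega)=\sum_l(2-2\cos\omega_l)$. The lattice squared exponential kernel with lengthscale $\ell\ge1$ has $f=(\kappa-1)e^{-\ell^2\lambda}$. For $\varepsilon\le1/2$, radius
$$C\ell\sqrt{\log2\kappa}\,\log(\kappa/\varepsilon)$$
gives error $\varepsilon$ on all contexts (Appendix B). At fixed lengthscale, the dependence on $\kappa$ is polylogarithmic.

**Remark 7 (One Noise Level Is Not Enough).** For the kernels of Proposition 5, $w_1$ is entire. On the complete grid at the nominal noise level, the error therefore decays faster than any exponential. Yet $\gamma_{\rm irr}$ is of order $1/\log\kappa$. The supremum over $t$ cannot be dropped from Theorem 1.

## 6 Off-Grid Contexts

Now let $k\ne0$ be a continuous stationary kernel on $\mathbb R^d$ with spectral density $f$, and let the noise variance be $\sigma^2>0$. Define $\Delta(R)$ and $\gamma_{\rm loss}$ with the supremum taken over all finite contexts in $\mathbb R^d$. These may be arbitrarily large and arbitrarily clustered. Define $\eta_\phi(f)$ as before, with an integral in place of the sum.

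Call $f$ *temperate* if $f(\omega+\theta)\le C_f(1+|\theta|)^Nf(\omega)$ for some $C_f,N$ and all real $\omega,\theta$.

**Theorem 8 (Off-Grid Rates).** *Every such kernel satisfies $\gamma_{\rm loss}\le\eta_\pi(f)$. If $f$ is temperate and $0<\eta<\eta_{\pi/2}(f)$, then*
$$\Delta(R)\le C_{k,\eta}\,e^{-2\eta R}\qquad(R\ge2),$$
*with a constant independent of $\sigma$. In particular, temperate kernels satisfy*
$$\tfrac12\eta_\pi(f)\le\eta_{\pi/2}(f)\le\gamma_{\rm loss}\le\eta_\pi(f).$$

**Example 9 (Matérn Kernels).** Let $f\propto(1+\|\omega\|^2)^{-s}$ with $s=\nu+d/2$, for any real $\nu>0$. Then
$$\sin\min\Big\{\frac\pi{2s},\frac\pi2\Big\}\le\gamma_{\rm loss}\le\sin\min\Big\{\frac\pi{s},\frac\pi2\Big\}.$$
Radius $O(\log(1/\varepsilon))$ thus gives excess loss $\varepsilon$ for every context size and noise level, although the condition numbers are unbounded. Both statements are proved in Appendix C.

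## 7 U-Net ConvCNPs

Corollary 2 uses about $R^d$ channels. On a complete grid, long filters can often be applied much more cheaply by downsampling. We show that this saving survives irregularity.

We use U-Nets (Ronneberger et al., 2015) with filters of support three, stride-two downsampling and upsampling, and skip connections. The nonlinearity is the pointwise product of two channels. The inputs are the density channel $\mathbf 1_X$ and the signal channel $y$. Error is defined as in Section 3, although a strided network is equivariant only under a sublattice of shifts.

**Definition 10 (Multiscale Filter).** A symbol $w$ on $[-\pi,\pi]^d$ is *$(J,m,\delta)$-multiscale* if there are $u_j\in\mathcal T_{m2^j}$, $0\le j\le J$, such that $\|u_j\|_\infty\le m$, $\|u_J-w\|_\infty\le\delta$, and
$$|u_j(\omega)-u_{j-1}(\omega)|\le\delta\qquad\text{for } j\ge1,\ |\omega|>2^{-j}.$$

This describes a linear U-Net without aliasing. The difference $u_j-u_{j-1}$ is low-pass, so it can be applied after $j$ downsamplings, where its radius is $m$.

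**Theorem 11 (Polynomial Cost for U-Nets).** *Let $J,m\ge1$ and $0<\delta\le1/3$. Suppose that every $w_t$, $t\ge1$, is $(J,m,\delta)$-multiscale, and put $S=Jm\log(\kappa/\delta)$. Then one U-Net with $J$ downsamplings, depth $CS^6$ and $CS^{15d}$ channels has error at most $C\kappa^2J\delta\log(\kappa/\delta)$ on all contexts.*

*Proof sketch.* The identity $\log a=\int_1^\infty w_t\,dt/t$ shows that $\log a$ is multiscale. Exponentiating its partial sums gives a sequence of covariances whose principal submatrices have local inverses, each at its own scale. The downward path eliminates these scales one at a time, and the upward path substitutes back. The full proof is in Appendix D.

**Corollary 12 (Standard Kernels).** *Let $f=(\kappa-1)e^{-\ell^2\lambda}$, or $f=(\kappa-1)(1+\ell^2\lambda)^{-s}$ with $s>0$ fixed, where $\ell\geq1$. For $\varepsilon\le1/3$, a U-Net whose depth and channel count are polynomial in $\log(\kappa\ell/\varepsilon)$ has error at most $\varepsilon$ on all contexts.*

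## 8 Multi-Output Processes

The preceding results need a scalar spectral density. For a matrix-valued density, use the same definitions with $w_t=f(f+tI)^{-1}$ and $\kappa=1+\max\|f\|$.

**Proposition 13 (Two Outputs).** *For every $\kappa>1$, there is a stationary two-output GP on $\mathbb Z$ with $E_{\rm reg}(3)=0$ and $\gamma_{\rm irr}\le(\kappa-1)^{-1/2}$. This holds with both outputs observed at every context location.*

*Proof.* Let $v(\omega)=(\cos\omega,\ (e^{2i\omega}-1)/2)^\top$, which is a unit vector, and take $f=(\kappa-1)vv^*$. Since $vv^*$ is a projection, every Wiener filter is a multiple of it and has degree three.

The cross-covariance is supported on odd lags, so the outputs decouple on $X=2\mathbb Z$. On those sites, the posterior mean of the first output has symbol
$$1-\frac1{1+(\kappa-1)\cos^2\omega}.$$
This has a pole at height $\operatorname{arsinh}((\kappa-1)^{-1/2})\le(\kappa-1)^{-1/2}$, which bounds the decay rate of the weights. These weights are limits of the weights for finite subsets of $X$. Finally, every weight at distance greater than $R$ is at most $E_{\rm irr}(R)$ in modulus, because a predictor of radius $R$ cannot see the sign of that observation. ∎

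## 9 Discussion

Table 1 collects the comparisons.

| Resource | Complete grid, all noise levels $t\ge1$ | Arbitrary contexts |
|---|---|---|
| Radius | $R$ at error $\varepsilon$ | $R$ necessary; $5R$ gives error $C\kappa^3\varepsilon$ |
| Exponential rate | $\eta_\pi$ | between $\eta_\pi/2$ and $\eta_\pi$ |
| U-Net | $J$ levels, radius $m$ | size polynomial in $Jm\log(\kappa/\delta)$ |
| Two-output example | radius 3, exact | decay length at least $\sqrt{\kappa-1}$ |

*Table 1: The cost of irregularity.*

For a scalar stationary prior, a receptive field can be chosen without examining any context geometry. One computes the Wiener filters at all noise levels above the true one and doubles the longest decay length. Proposition 13 shows that this rule is unsafe for multi-output models.

Some questions remain open. We locate $\gamma_{\rm irr}$ within a factor of two but do not compute it exactly for a general kernel. The constant five, the power $\kappa^3$ and the exponents in Theorem 11 are not optimized. Our off-grid theorem concerns exponential rates only, and our U-Net theorem concerns the posterior mean. We prove no lower bounds on channel counts, and we do not address whether training finds these networks.

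## Appendix A: Basic Lemmas

**Lemma A.1 (Determinantal Averaging; Mutný et al., 2020).** *Let $\Lambda$ be finite and $t>1$. Draw $X\subseteq\Lambda$ with probability proportional to $(t-1)^{|\Lambda\setminus X|}\det A_X$. Then $\mathbb E\,G_X=(K_\Lambda+tI)^{-1}$.*

*Proof.* Every square matrix $B$ indexed by $\Lambda$ satisfies
$$\det(B+sI)=\sum_{X\subseteq\Lambda}s^{|\Lambda\setminus X|}\det B_X .$$
Differentiate with respect to one entry of $B$ and apply Cramer's rule on both sides. Then set $B=A_\Lambda$ and $s=t-1$, and divide by $\det(B+sI)$. ∎

Consequently, as $\Lambda$ increases to $\mathbb Z^d$,
$$\mathbb E\,M_X\longrightarrow K(K+tI)^{-1}\quad\text{strongly.}\tag{1}$$
For $t=1$, the same holds with $X=\Lambda$.

**Lemma A.2 (Nonlinearity Does Not Help).** *Suppose a predictor of radius $R$ has error at most $\varepsilon$. For each finite $X$, there is a matrix $B_X$ of bandwidth $R$ with $\|B_X-M_X\|\le\varepsilon$.*

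*Proof.* Let $y\sim N(0,\Sigma)$ on $\mathbb R^X$, with $\operatorname{tr}\Sigma=1$. The conditional expectation of $(M_Xy)(x)$ given the observations within distance $R$ of $x$ is linear in those observations. Its mean squared error is no larger than that of $F(X,y)(x)$. Summing over $x$ gives
$$\inf_B\operatorname{tr}\big((B-M_X)\Sigma(B-M_X)^\top\big)\le\varepsilon^2,$$
where $B$ ranges over the finite-dimensional space of matrices of bandwidth $R$ with columns in $X$.

The trace is continuous, convex in $B$ and linear in $\Sigma$, and the admissible $\Sigma$ form a compact convex set. The minimax theorem (Sion, 1958) lets us exchange the infimum with the maximum over $\Sigma$. That maximum is $\|B-M_X\|^2$, and its infimum over $B$ is attained. ∎

**Lemma A.3 (Half Angle).** *Let $h$ be analytic on $|\operatorname{Im}z|<\eta$, positive on the real line, and never in $(-\infty,0]$. For real $\omega$ and $|\tau|\le\eta/2$,*
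$$|\arg h(\omega+i\tau)|\le\frac{\pi|\tau|}\eta,\qquad \frac16\le\frac{|h(\omega+i\tau)|}{h(\omega)}\le6 .$$

*Proof.* The principal argument of $h$ is harmonic, is bounded by $\pi$, and vanishes on the real line. For $\eta'<\eta$, the maximum principle for bounded harmonic functions on a strip gives $|\arg h|\le\pi|\tau|/\eta'$ when $|\tau|\le\eta'$. Let $\eta'\uparrow\eta$.

The principal square root of $h$ has positive real part. The map $z\mapsto\tanh(\pi(z-\omega)/(4\eta))$ sends the strip onto the unit disc. It sends $\omega$ to $0$, and $\omega+i\tau$ to a point of modulus $\rho\le\tan(\pi/8)$. By the Schwarz lemma, $|h(\omega+i\tau)/h(\omega)|^{1/2}$ and its reciprocal are at most $(1+\rho)/(1-\rho)\le1+\sqrt2$. Finally, $(1+\sqrt2)^2<6$. ∎

In the next lemma $a$ need not be at least one. We still write $K=A-I$ and $M_X=KG_X$.

**Lemma A.4 (Positivity Implies Locality).** *Let the real even symbol $a$ extend to $\mathcal S_\eta$, with $\operatorname{Re}a\ge\alpha$ and $|a|\le\Gamma$ there, where $\eta>0$ and $0<\alpha\le1\le\Gamma$.*

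*(a) For every finite $X$, $|G_X(x,x')|\le\alpha^{-1}e^{-\eta|x-x'|}$.*

*(b) For integers $r\ge0$ and $n\ge1/(9\eta)$, some predictor of radius $r+n-1$, linear in $y$, has error at most*
$$C\,\Gamma^2\alpha^{-2}(1+r/n)^{d/2}e^{-\eta(r+1)} .$$

*Proof.* For $v\in\{0,\pm\eta e_l\}$, write $B^{(v)}(x,x')=e^{v\cdot(x-x')}B(x,x')$. This operation respects products. The convolution $A^{(v)}$ has symbol $a(\omega+iv)$, so its norm is at most $\Gamma$ and its symmetric part is at least $\alpha I$. Every principal submatrix inherits the second property. Hence $\|G_X^{(v)}\|\le1/\alpha$, which gives (a).

For (b), tile $\mathbb Z^d$ by cubes $Q$ with $n$ sites per side. Let $Z_Q$ be the set of points of $X$ within distance $r$ of $Q$. On $Q$, predict $KG_{Z_Q}y$. Since $G_{Z_Q}AG_X=G_{Z_Q}$,
$$KG_{Z_Q}-KG_X=T_QG_X,\qquad T_Q=KG_{Z_Q}A-K .$$
The columns of $T_Q$ indexed by $Z_Q$ vanish, and $\|T_Q^{(v)}\|\le4\Gamma^2/\alpha$.

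Put $z=G_Xy$. Split the part of $z$ outside $Z_Q$ into $2d$ pieces, according to which face of $Q$ realizes $\operatorname{dist}(x,Q)$. For each piece, use the exponential weight normal to that face. This gives
$$\|\mathbf 1_QT_Qz\|^2\le 2d\,\Big(\frac{4\Gamma^2}\alpha\Big)^2\sum_{x:\operatorname{dist}(x,Q)>r}e^{-2\eta\operatorname{dist}(x,Q)}z_x^2 .$$

For fixed $x$ and $j\ge0$, at most $C(1+r/n)^d(j+1)^d$ cubes have distance from $x$ in $(r+jn,\ r+(j+1)n]$. Since $\eta n\ge1/9$, the exponential weights of $x$, summed over $Q$, total at most $C(1+r/n)^de^{-2\eta(r+1)}$. Together with $\|z\|\le\|y\|/\alpha$, this proves the error bound. Averaging over the $n^d$ translates of the tiling makes the predictor equivariant. ∎

We also use three elementary facts. First, replacing the original $a$ by a positive symbol $\tilde a$ changes the posterior mean operator by at most
$$\|\tilde M_X-M_X\|\le\kappa\,\|\tilde a-a\|_\infty/\min\tilde a,\tag{2}$$
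by the resolvent identity. Second, with $b=1/a=1-w_1$, $s>0$ and $t=1+1/s$,
$$(s+b)(s+w_t)=s(1+s).\tag{3}$$
Third, Bernstein's inequality $\|\partial_lu\|_\infty\le N\|u\|_\infty$ for $u\in\mathcal T_N$, applied to each term of the Taylor series, gives
$$|u(\omega+i\tau e_l)-u(\omega)|\le(e^{N|\tau|}-1)\|u\|_\infty .\tag{4}$$

## Appendix B: Grid Proofs

### B.1 Proof of Theorem 1

*Lower bound.* Let $\varepsilon>E_{\rm irr}(R)$ and $t\ge1$. Average the matrices $B_X$ of Lemma A.2 over the law in Lemma A.1. The average has bandwidth $R$ and is within $\varepsilon$ of $\mathbb E M_X$. By (1), a weak limit point as $\Lambda$ increases has bandwidth $R$ and is within $\varepsilon$ of $K(K+tI)^{-1}$.

Average this limit over translations in growing boxes, take another weak limit point, and symmetrize. The result is a convolution with symbol $u\in\mathcal T_R$, and $\|u-w_t\|_\infty\le\varepsilon$.

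*Upper bound.* Let $\delta>E_{\rm reg}(R)$ and $s_0=1/(72\kappa)$. We may assume $3\delta\le s_0/e$, since otherwise the zero predictor has error at most $\kappa\le C\kappa^3\delta$.

*Step 1: Avoiding the negative axis.* Choose $g\in\mathcal T_R$ with $\|g-b\|_\infty\le\delta$. By (3), $s/(s+b)=(s+w_t)/(1+s)$. So for each $s>0$, some $u_s\in\mathcal T_R$ is within $\delta/(1+s)$ of $s/(s+b)$. The polynomial
$$p_s=(g+s)u_s-s=(g-b)u_s+(b+s)\Big(u_s-\frac s{s+b}\Big)$$
lies in $\mathcal T_{2R}$ and satisfies $\|p_s\|_\infty\le3\delta$. Put
$$\eta_0=\frac1{2R}\log\frac{s_0}{3\delta}\ \ge\ \frac1{2R}.$$
Suppose $g(\zeta)=-s$ at $\zeta=\omega+i\tau e_l$ with $|\tau|<\eta_0$. Then (4) gives
$$s=|p_s(\zeta)|\le3\delta e^{2R|\tau|}<s_0 .$$
Thus $g+s_0$ avoids $(-\infty,0]$ at all heights below $\eta_0$.

*Step 2: Positivity.* For real $\omega$, the number $h=g(\omega)+s_0$ lies in $[1/\kappa,2]$. Let $\eta=4\eta_0/9$. Since $\cos(4\pi/9)>1/6$, Lemma A.3 gives
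$$\operatorname{Re}(g+s_0)\ge h/36,\qquad|g+s_0|\le6h$$
at $\omega+i\tau e_l$ for $|\tau|\le\eta$. As $s_0\le h/72$, we get $\operatorname{Re}g\ge h/72$ and $|g|\le7h$.

By continuity, $g$ has no zeros on a slightly larger strip. Shifting contours shows that $\tilde a=1/g$ extends to $\mathcal S_\eta$. There it satisfies
$$\operatorname{Re}\tilde a=\frac{\operatorname{Re}g}{|g|^2}\ge\frac1{7056},\qquad|\tilde a|\le72\kappa .$$

*Step 3: Localization.* Apply Lemma A.4(b) to $\tilde a$ with $r=\lfloor9R/2\rfloor$ and $n=\lceil R/2\rceil$. Then $\eta n\ge1/9$, $r/n\le9$ and $r+n-1<5R$. Moreover,
$$e^{-\eta(r+1)}\le e^{-2R\eta_0}=216\kappa\delta .$$
We obtain a predictor of radius $5R$ within $C\kappa^3\delta$ of $\tilde M_X$ for all $X$.

On the real torus, $|\tilde a-a|\le2\kappa^2\delta$ and $\tilde a\ge1/2$. By (2), $\|\tilde M_X-M_X\|\le4\kappa^3\delta$. Let $\delta\downarrow E_{\rm reg}(R)$. ∎

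### B.2 Proof of Corollary 2

Necessity is the first inequality of Theorem 1, whose proof also covers radius zero. For sufficiency, use the convolutional layers to copy the density and signal values in the window of radius $5R$ into separate channels. The decoder evaluates the predictor constructed above. That predictor is linear in the signal for each of finitely many binary masks, so it extends to a continuous function of the channels. ∎

### B.3 Proof of Theorem 4

**Lemma B.1.** *If $\check w_t(x)=O(e^{-\eta|x|})$ for every $t\ge1$, then $\eta\le\eta_\pi(a)$. The same conclusion holds if $\sup_X|M_X(0,x)|=O(e^{-\eta|x|})$.*

*Proof.* The second hypothesis implies the first by (1). Under the first, $b=1-w_1$ and all $w_t$ extend to $\mathcal S_{\eta'}$ for every $\eta'<\eta$. Identity (3) persists by analytic continuation, so $b$ avoids $(-\infty,0)$.

On each one-variable open strip, $b$ is a positive constant or an open map. It therefore avoids zero as well. Hence $a=1/b$ is analytic and bounded on each $\mathcal S_{\eta'}$ and avoids $(-\infty,0]$. Shifting contours gives $\check a(x)=O(e^{-\eta'|x|})$. Since $\eta'<\eta$ is arbitrary, the claim follows. ∎

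*The regular rate.* We have $|\check w_t(x)|\le E_{\rm reg}(|x|-1)$, so Lemma B.1 gives $\gamma_{\rm reg}\le\eta_\pi$. If $0<\eta<\eta_\pi$, then $a(\mathcal S_\eta)$ is a compact set disjoint from $(-\infty,0]$. Thus $w_t=(a-1)/(a+t-1)$ is bounded on $\mathcal S_\eta$ uniformly in $t$. Its coefficients are uniformly $O(e^{-\eta|x|})$, and truncation gives $\gamma_{\rm reg}\ge\eta$.

*The irregular rate.* Lemma A.3 gives $\eta_{\pi/2}\ge\eta_\pi/2$. If $0<\eta<\eta_{\pi/2}$, then Lemma A.4 applies by compactness. Taking $n=\lceil1/\eta\rceil$ and $r\to\infty$ gives $\gamma_{\rm irr}\ge\eta$.

*The loss rate.* The difference $v_Z-v_X$ is the smallest mean squared error with which a function of $y_Z$ predicts $(M_Xy)(0)$. Using row zero of the matrix in Lemma A.2 shows that it is at most $\kappa E_{\rm irr}(R)^2$. Since $v_X\ge1$, we get $\Delta(R)\le\kappa E_{\rm irr}(R)^2/2$. Hence $\gamma_{\rm loss}\ge\gamma_{\rm irr}$.

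For $x\in X\setminus Z$, the independent noise in $y_x$ contributes $M_X(0,x)^2$ to this mean squared error. Therefore
$$M_X(0,x)^2\le v_Z-v_X\le2(k(0)+1)\,\Delta(R)\qquad(|x|>R).\tag{5}$$
Lemma B.1 now gives $\gamma_{\rm loss}\le\eta_\pi$. ∎

### B.4 Proof of Proposition 5

Let $H$ be the even trigonometric polynomial with $H(\pi)=0$ and
$$-H'(\omega)=\frac4{3\sqrt3}\,\sin\omega\,(1-\cos\omega)\Big(1-\frac49\big(\cos\omega+\tfrac12\big)^2\Big)^4 .$$
It is strictly decreasing on $[0,\pi]$, and $\max|H'|=|H'(2\pi/3)|=1$. On $[0,\pi/2]$ we have $|H'|\le\frac4{3\sqrt3}(8/9)^4<0.49$.

Take $a=e^{\beta H}\ge1$. Uniformly in real $\omega$ and bounded $\theta$,
$$a(\omega+i\theta/\beta)=e^{\beta H(\omega)}e^{i\theta H'(\omega)}\big(1+O(1/\beta)\big).\tag{6}$$
Thus $\eta_\phi=(\phi+o(1))/\beta$. Theorem 4 gives the value of $\gamma_{\rm reg}$ and the lower bound on $\gamma_{\rm irr}$.

*An irregular context.* Let $X=\mathbb Z\setminus3\mathbb Z$ and put
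$$\hat r(\omega)=\frac{3b(\omega)}{b(\omega)+b(\omega+2\pi/3)+b(\omega-2\pi/3)} .$$
The corresponding sequence $r$ agrees with the unit vector $\delta_0$ on $3\mathbb Z$. Since $a\hat r$ has period $2\pi/3$, the sequence $Ar$ vanishes on $X$. Hence $\delta_0-r$ is the vector of prediction weights at the origin.

At $\omega=i\theta/\beta$ the denominator is real. By (6) and $H(0)>H(2\pi/3)$, it equals $2e^{-\beta H(2\pi/3)}(\cos\theta+o(1))$. It therefore vanishes at some $\theta=\pi/2+o(1)$. The numerator has no zeros, so $\hat r$ has a pole there.

For finite contexts, comparing the inputs $\pm\delta_x$ gives $|M_X(0,x)|\le E_{\rm irr}(|x|-1)$. This bound passes to infinite $X$ by strong convergence. So $\gamma_{\rm irr}\le(\pi/2+o(1))/\beta$.

*Regular grids.* The case $n=1$ is covered by $\gamma_{\rm reg}$. For $X=n\mathbb Z$ with $n\ge2$, the transform of the weights at any target is an entire function divided by
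$$\sum_{j=0}^{n-1}\big(a(\omega+2\pi j/n)+t-1\big).$$
Fix $\omega_0>\pi/2$ with $|H'|\le0.49$ on $[-\omega_0,\omega_0]$, and let $|\operatorname{Im}\omega|\le\pi/\beta$. By (6), for large $\beta$ the terms with real frequency in $[-\omega_0,\omega_0]$ have positive real part. At least $n/3$ terms have frequency in $[-\pi/2,\pi/2]$, and each of these contributes at least $ce^{\beta H(\pi/2)}$. Every remaining term contributes at least $-2e^{\beta H(\omega_0)}$.

For large $\beta$, independently of $n$ and $t$, the sum thus has positive real part. The weights then decay at rate at least $\pi/\beta$. ∎

### B.5 Proof of Example 6

For $|\tau|\le1$,
$$|\lambda(\omega+i\tau e_l)-\lambda(\omega)|\le C\big(|\tau|\sqrt{\lambda(\omega)}+\tau^2\big).\tag{7}$$
Let $\eta=c/(\ell\sqrt{\log2\kappa})$ with $c$ small, and consider a point of $\mathcal S_\eta$. If $\ell^2\lambda(\omega)\le4\log2\kappa$, then $\ell^2\lambda$ moves by at most one, so $\operatorname{Re}f\ge0$. Otherwise its real part is at least $2\log2\kappa$, so $|f|\le1/2$. In both cases $\operatorname{Re}a\ge1/2$ and $|a|\le3\kappa$. Apply Lemma A.4(b) with $n=\lceil1/\eta\rceil$. ∎

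## Appendix C: Off-Grid Proofs

### C.1 Proof of Theorem 8

*Upper bound on the rate.* Let $0<\eta<\gamma_{\rm loss}$. After rescaling the noise, (5) shows that the weight of a context point $x$ is $O(e^{-\eta|x|})$, uniformly over contexts. One-point contexts give $k(x)=O(e^{-\eta|x|})$.

Apply Lemma B.1 on the lattice $h\mathbb Z^d$. It shows that
$$h^d\Big(\sigma^2+\sum_{x\in h\mathbb Z^d}k(x)e^{-i\zeta\cdot x}\Big)\notin(-\infty,0]$$
for $\zeta=\omega+i\tau e_l$ with $|\tau|<\eta$. As $h\to0$, these functions converge locally uniformly to $f(\zeta)$. By Hurwitz's theorem, on each one-variable strip $f$ either avoids $(-\infty,0]$ or vanishes identically.

In the second case, $f$ has a real zero. The same alternative then spreads that zero along each coordinate in turn, forcing $f\equiv0$. This is excluded, so $\eta\le\eta_\pi(f)$.

*Upper bound on the loss.* Let $0<\eta<\eta_{\pi/2}(f)$. Constants in this part depend on $k$ and $\eta$ only.

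Index the context points by $j$, and add an index $*$ for the fresh observation at $x_*=0$. For a real coefficient vector $u$, put $\hat u(\omega)=\sum_ju_je^{-i\omega\cdot x_j}$ and
$$\|u\|_*^2=\operatorname{Var}\Big(\sum_ju_jy_j\Big)=\frac1{(2\pi)^d}\int|\hat u|^2f+\sigma^2\sum_ju_j^2 .$$
Let $r$ be the coefficient vector of the prediction residual. Then $r_*=1$ and $\|r\|_*^2=v_X$, and $r$ is orthogonal to every vector that vanishes at $*$. For a function $\psi$, write $\psi r$ for the vector $(\psi(x_j)r_j)_j$.

*Step 1: A weighted identity.* Let $\varphi(x)=e^{\pm\eta\, e_l\cdot x}$ and $u=\varphi r$. The vector $\varphi^2r-r$ vanishes at $*$, so
$$\|r\|_*^2=\langle\varphi^2r,r\rangle_*=\sum_{j,j'}u_ju_{j'}\,k(x_j-x_{j'})\cosh\big(\eta\, e_l\cdot(x_j-x_{j'})\big)+\sigma^2\sum_ju_j^2 .$$
The kernel on the right is continuous and integrable, with Fourier transform $\operatorname{Re}f(\omega+i\eta e_l)>0$. Fourier inversion therefore applies to it.

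The function $\operatorname{Re}f$ is positive and harmonic on a strictly larger strip. Harnack's inequality gives $\operatorname{Re}f(\omega+i\eta e_l)\ge cf(\omega)$, uniformly in $\omega$. Hence $\|\varphi r\|_*\le C\|r\|_*$. With $V(x)=\sum_l\cosh(\eta\, e_l\cdot x)$, we conclude that $\|Vr\|_*\le C\|r\|_*$.

*Step 2: Multipliers.* Temperateness gives $\|e^{i\theta\cdot x}u\|_*\le C(1+|\theta|)^{N/2}\|u\|_*$ in the complexified norm. Fix an integer $N'>N/2+d$. By Fourier inversion, every Schwartz function $\psi$ satisfies
$$\|\psi u\|_*\le C\|u\|_*\sum_{\alpha_1+\dots+\alpha_d\le N'}\|\partial^\alpha\psi\|_{L^1}.$$

*Step 3: Cutting off.* Choose a smooth $\chi$ equal to one on $|x|\le R-1$ and to zero on $|x|\ge R$, with derivative bounds independent of $R$. Apply Step 2 with $\psi=(1-\chi)/V$ and $u=Vr$. This gives
$$\|(1-\chi)r\|_*\le CR^{d-1}e^{-\eta R}\|r\|_* .$$
The vector $\chi r$ is the residual of a predictor that uses only $Z$, and $(1-\chi)r$ is orthogonal to $r$. Thus
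$$v_Z\le\|\chi r\|_*^2=\|r\|_*^2+\|(1-\chi)r\|_*^2\le v_X\big(1+CR^{2d}e^{-2\eta R}\big).$$
Running the argument with a slightly larger $\eta$ removes the factor $R^{2d}$. Lemma A.3 gives $\eta_{\pi/2}(f)\ge\eta_\pi(f)/2$. ∎

### C.2 Proof of Example 9

The density is temperate because $1+\|\omega\|^2\le2(1+\|\theta\|^2)(1+\|\omega+\theta\|^2)$. It extends to $\mathcal S_\eta$ for $\eta<1$ and is singular at height one. For $0<\tau<1$,
$$1+\sum_{l'}(\omega+i\tau e_l)_{l'}^2=1-\tau^2+\|\omega\|^2+2i\tau\omega_l .$$
The argument of this number is largest at $\omega=\sqrt{1-\tau^2}\,e_l$, where it equals $\arcsin\tau$. Hence $\eta_\phi(f)=\sin\min\{\phi/s,\pi/2\}$. ∎

## Appendix D: U-Net Proofs

### D.1 Proof of Theorem 11

Put $\Gamma=\log(\kappa/\delta)>1$ and $q=\lceil C_0S^2\rceil$, where $C_0$ is a large constant chosen last. Call a quantity *moderate* if it is at most $(e^Sq)^C$, with $C$ independent of $C_0$. Call it *negligible* if it is at most a moderate multiple of $e^{-q}$. Note that $2^J$ is moderate. All estimates are uniform in $X$.

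We use low-pass polynomials $\chi_j\in\mathcal T_{Cq2^j}$ with $0\le\chi_j\le1$. They are within $e^{-q}$ of one for $|\omega|\le2^{-j}$, and within $e^{-q}$ of zero for $2^{1-j}\le|\omega|\le\pi$.

To construct them in one variable, let $N=20\cdot2^j$. Convolve the indicator of $|\omega|\le\frac32\,2^{-j}$ with the probability density proportional to $(\sin(N\omega/2)/\sin(\omega/2))^{2q'}$. This density has mass at most $C(\pi^2/20)^{2q'}$ outside $|\omega|\le2^{-j-1}$. Take $q'=q+C$ and form tensor products.

*Step 1: Decomposing the logarithm.* In $\log a=\int_1^\infty w_t\,dt/t$, the range $t>\kappa/\delta$ contributes at most $\delta$. Approximate the rest within $\delta$ by a Riemann sum of total weight $\Gamma$, and insert the polynomials of Definition 10. This gives $v_j\in\mathcal T_{m2^j}$ with
$$\|v_j\|_\infty\le m\Gamma,\qquad\|v_J-\log a\|_\infty\le3\delta\Gamma,\qquad|v_j-v_{j-1}|\le\delta\Gamma\ \text{ for }|\omega|>2^{-j}.$$
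Define
$$h_0=v_0,\qquad h_j=h_{j-1}+\chi_j(v_j-v_{j-1}),\qquad a_j=e^{h_j},\qquad a_{-1}=1 .$$
Then $h_j\in\mathcal T_{Cq2^j}$, $\|h_j\|_\infty\le3S$, and $\|h_J-\log a\|_\infty\le CJ\delta\Gamma$.

If the last bound exceeds one, the zero network proves the theorem. Otherwise (2) shows that replacing $a$ by $a_J$ costs at most $C\kappa^2J\delta\Gamma$. It remains to compute the posterior mean for $a_J$ within $\delta$.

*Step 2: Locality at each scale.* By (4), $h_j$ differs from its value on the real torus by at most one on $\mathcal S_{\eta_j}$, where $\eta_j=c/(Sq2^j)$. On that strip,
$$\operatorname{Re}a_j\ge e^{-3S-1}\cos1,\qquad|a_j|\le e^{3S+1}.$$
Let $A_j$ be the convolution with symbol $a_j$. By contour shifting and Lemma A.4(a), the entries of $A_j$ and of $((A_j)_X)^{-1}$ are at most a moderate multiple of $e^{-\eta_j|x-x'|}$. Truncating either matrix to bandwidth $\varrho2^j$, where $\varrho=\lceil CSq^2\rceil$, therefore changes it negligibly in operator norm.

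*Step 3: Moving increments to coarse grids.* Put $c_j=a_j-a_{j-1}$. Let $D_j(u,v)=\check c_j(2^j(u-v))$ for $|u-v|\le\varrho$, and zero otherwise. Define upsampling by
$$(Tz)(x)=2^d\sum_u\check\chi_0(x-2u)z(u).$$
We claim that $T^jD_j(T^j)^\top$ is negligibly close to $A_j-A_{j-1}$. For $j=0$ this is Step 2, so let $j\geq1$.

We have $\|T\|\le2^d$, and $T^j(x,u)=0$ unless $|x-2^ju|\le Cq2^j$. So $T^j$ has moderate absolute row sums. For $\epsilon_\omega(x)=e^{i\omega\cdot x}$,
$$T\epsilon_{2\omega}=\sum_{\nu\in\{0,1\}^d}\chi_0(\omega+\pi\nu)\,\epsilon_{\omega+\pi\nu}.$$
Since $\pi-1>2$, this is uniformly within $2^de^{-q}$ of $\epsilon_\omega$ when $|\omega|\le1$. Telescoping shows that $T^j\epsilon_{2^j\omega}-\epsilon_\omega$ is uniformly negligible when $|\omega|\le2^{1-j}$. At all other frequencies, $c_j=a_{j-1}(e^{h_j-h_{j-1}}-1)$ is negligible.

Up to the negligible truncation in $D_j$, the $(x,x')$ entry of $T^jD_j(T^j)^\top$ is
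$$\frac1{(2\pi)^d}\int c_j(\omega)\,(T^j\epsilon_{2^j\omega})(x)\,\overline{(T^j\epsilon_{2^j\omega})(x')}\,d\omega .$$
It is therefore negligibly close to $\check c_j(x-x')$. Both operators have moderate bandwidth up to negligible error, so the claim follows from the Schur test.

*Step 4: An exact recursion.* Let $\Phi_j$ consist of the rows of $T^j$ indexed by $X$. On $\mathbb R^X$, put
$$B_{-1}=I,\qquad B_j=B_{j-1}+\Phi_jD_j\Phi_j^\top .$$
By Step 3, $B_j$ is negligibly close to $(A_j)_X$. For large $C_0$ it is invertible, and the two inverses are negligibly close. Define
$$P_j=\Phi_j^\top B_{j-1}^{-1}\Phi_j,\qquad z_j=\Phi_j^\top B_{j-1}^{-1}y,\qquad W_j=I-\Phi_j^\top B_j^{-1}\Phi_jD_j .$$
Then $P_0=\operatorname{diag}(\mathbf 1_X)$ and $z_0=y$ are the two input channels.

Direct multiplication gives $(I+P_jD_j)\Phi_j^\top B_j^{-1}=\Phi_j^\top B_{j-1}^{-1}$, and hence $(I+P_jD_j)W_j=I$. Since $P_jD_j$ has finite rank, this right inverse is an inverse. We obtain the downward recursion
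$$W_j=(I+P_jD_j)^{-1},\qquad P_{j+1}=T^\top W_jP_jT,\qquad z_{j+1}=T^\top W_jz_j .\tag{8}$$

Let $\xi=B_J^{-1}y$ and $\mu_j=\sum_{n=j}^JT^{n-j}D_n\Phi_n^\top\xi$. By Step 3, the map $y\mapsto\mu_0$ is negligibly close to the posterior mean operator for $a_J$. We have $\Phi_j\mu_j=y-B_{j-1}\xi$, and so $\Phi_j^\top\xi=z_j-P_j\mu_j$. Substitute this into $\mu_j=T\mu_{j+1}+D_j\Phi_j^\top\xi$. Since $P_j$ and $D_j$ are symmetric, we obtain the upward recursion
$$\mu_{J+1}=0,\qquad\mu_j=W_j^\top(T\mu_{j+1}+D_jz_j).\tag{9}$$

By Step 2 and the support of $T^j$, the operators $P_j$ and $W_j$ have moderate norm and are negligibly close to operators of bandwidth $\varrho'=C\varrho$. Truncation to bandwidth $\varrho'$ increases operator norms by at most the moderate factor $(2\varrho'+1)^d$. So $P_j$ and $W_j$ are negligibly close to their own truncations.

*Step 5: Local inversion.* Suppose we hold an approximation $\hat H$ of $I+P_jD_j$ with bandwidth $O(\varrho)$ and error $\theta\le1/(2\|W_j\|)$. Then $\|\hat Hz\|\ge\|z\|/(2\|W_j\|)$ for all $z$.

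Define column $u$ of $\hat W$ by minimizing $\|\hat Hz-\delta_u\|$ over vectors $z$ supported within distance $\varrho'$ of $u$. The truncated column of $W_j$ is a competitor, and its residual is at most a moderate multiple of $\theta+e^{-q}$. By the lower bound on $\hat H$, the minimizer is within such a multiple of that column. Both matrices are banded, so $\|\hat W-W_j\|$ is also at most a moderate multiple of $\theta+e^{-q}$.

The normal matrix $N$ of this least squares problem has order $O(\varrho^d)$. Its spectrum lies in $[1/\Xi,\Xi]$ for a moderate number $\Xi$ that does not depend on $X$. The polynomial
$$\frac1\Xi\prod_{n=0}^{n_0-1}\Big(I+(I-N/\Xi)^{2^n}\Big)$$
is within $\Xi(1-\Xi^{-2})^{2^{n_0}}$ of $N^{-1}$. This is negligible for some $n_0=O(S+\log q)$. Repeated squaring evaluates it with $O(n_0)$ matrix products.

*Step 6: The network.* Run (8) and (9), using Step 5 for each inverse and truncating each $P_j$ to bandwidth $\varrho'$. There are $O(J)$ operations. Each multiplies the accumulated error by a moderate factor and adds a negligible term. By induction, every error is at most $(e^Sq)^{CJ}e^{-q}$, where errors in vectors are measured relative to $\|y\|$.

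Since $J\le S$, a large enough $C_0$ makes this at most $e^{-q/2}$. That is below $\delta$, and it also guarantees the hypothesis of Step 5 at every level.

Store each banded matrix with one channel per diagonal. Products of banded matrices then consist of shifts, channel products and linear combinations. Multiplication by $T^\top$, and the map $P\mapsto T^\top PT$, are convolutions followed by downsampling. Multiplication by $T$ is upsampling followed by a convolution. Skip connections carry $W_j$ and $z_j$ from (8) to (9).

Each level needs $O(\varrho)$ layers of support three for its shifts, and $O(n_0)$ pointwise layers for Step 5. At most $O(\varrho^{3d})$ channels are used. As $\varrho=O(S^5)$, the size bounds follow. ∎

### D.2 Proof of Corollary 12

Constants may depend on $s$. Write $w_t=\psi_t(\lambda)$. On $[0,\infty)$, $\psi_t$ is $C\ell^2$-Lipschitz uniformly in $t$. On the sector $|\arg\lambda|\le\theta=c/\log2\kappa$, both kernels satisfy $\operatorname{Re}f\ge0$ or $|f|\le1/2$ at every point. So $\psi_t$ is analytic and bounded by one there.

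Let $T_j=C4^j\log(\ell/\delta)$ and $\lambda_j=\lambda/(1-e^{-T_j\lambda})$. For real $\omega$,
$$0\le\lambda_j-\lambda\le T_j^{-1}e^{-T_j\lambda/2}.$$
Thus $\psi_t(\lambda_j)$ is within $\delta/4$ of $w_t$ for $|\omega|>2^{-j-1}$. For $j=J=\lceil C\log(\ell/\delta)\rceil$, this holds on the whole torus.

The function $g(z)=z/(1-e^{-z})$ satisfies $g(z_0)\ge\max\{1,z_0\}$ for $z_0\ge0$. Its derivative is uniformly bounded on the discs $|z-z_0|\le(1+\sqrt{z_0})/4$. By (7), $\lambda_j=g(T_j\lambda)/T_j$ therefore stays in the sector on a strip of width $c\theta/\sqrt{T_j}$.

Truncate the Fourier series of $\psi_t(\lambda_j)$ to obtain $u_j\in\mathcal T_{m2^j}$ within $\delta/4$ of it, with $m\ge2$ polynomial in $\log(\kappa\ell/\delta)$. These polynomials satisfy Definition 10. Apply Theorem 11 with $\delta=(\varepsilon/(\kappa\ell))^{C}$. ∎
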